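# Distribution-Free Random Differential Privacy with Sensitivity Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity sampling (Rubinstein & Aldà, 2017) makes a black-box function of $n$ records $(\epsilon,\delta,\gamma)$-random differentially private, but consumes of order $n\gamma^{-2}\log(1/\gamma)$ further records from the data distribution. In effect that distribution must be known. We remove this requirement by resampling the sensitive database together with spare records, whose number does not depend on $n$ and which may be sensitive themselves. With $\tilde O(\gamma^{-2})$ spare records the same guarantee holds for every distribution at once. At an additional privacy cost $(\epsilon_0,\delta_0)$, both spare records and function evaluations fall to $\tilde O(\gamma^{-1}\epsilon_0^{-2})$. A lower bound shows that both record counts are optimal up to logarithmic factors.

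## 1. Introduction

Generic mechanisms for differential privacy (Dwork et al., 2006) scale their noise to the sensitivity of a non-private target. When the target is a computer program, no bound on sensitivity may be available. Rubinstein & Aldà (2017) proposed to measure it on simulated neighbouring databases, and proved that the resulting release has random differential privacy (RDP; Hall et al., 2012).

Their guarantee concerns the distribution that was simulated. To obtain it for the unknown distribution behind a real database, the curator needs a fresh database for every measurement, and so many times more data than the release itself uses. We show that an additive overhead suffices. Our sampler measures sensitivity on heavily overlapping subsets of the sensitive data. These measurements need not estimate any population quantity. They do, however, cover the sensitivity at the database in hand, and their upper tail barely depends on a typical record.

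**Contributions.** We provide: i) a sampler giving RDP for every target, every sensitivity-induced mechanism and every data distribution, at costs independent of $n$ (Theorem 6); ii) a leave-one-out inequality for the entire upper tail of a resampled statistic (Lemma 7); iii) a proof that samplers which ignore the database need $\Omega(n/\gamma)$ records (Proposition 5); and iv) a nearly matching lower bound for samplers that use the database, itself sharp up to a constant factor (Theorem 11, Proposition 12).

**Related Work.** The main theorem of Rubinstein & Aldà (2017) is recalled in Remark 4. Dandekar et al. (2020) reuse their sampler with a bound of the same form, and mention constructing its distribution by subsampling the data. Hall et al. (2012) treat unknown distributions, with an asymptotic argument for statistics whose sensitivity is a known function of two records. We know of no earlier general RDP sampler with costs independent of $n$.

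Worst-case privacy for black boxes is a stronger goal with higher costs. Sample-and-aggregate (Nissim et al., 2007) has multiplicative data overhead. Linder et al. (2025) and Afzali et al. (2026) obtain additive overhead by searching over large subsets of the database. Steinke & Steinke (2026) show that estimation from $n+r$ records with the accuracy of $n$ needs $\Omega\big(\binom{n+r}{k}/\binom rk\big)$ evaluations, for $k=\Theta(1/\epsilon)$. Thus data overhead and effort cannot both be independent of $n$ in that setting. Brown et al. (2026) improve the trade-off for monotone targets.

The result closest to Lemma 7 is the assumption-free stability of bagging (Soloff et al., 2023; 2024; see also Barber & Samworth, 2026). Our lemma controls relative error in a small tail, at all thresholds together. Its proof adds a maximal inequality to the standard duality argument for the level-one inequality (Talagrand, 1996). We also borrow private bounding of sensitivity before release (Dwork & Lei, 2009), quantile selection by the exponential mechanism (McSherry & Talwar, 2007; Smith, 2011), and shared randomness and early stopping from replicability (Bun et al., 2023; Hopkins et al., 2024).

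## 2. Background

The target is a map $f:\mathcal D^n\to\mathcal B$ into a normed space. All maps are assumed measurable. We call $f$ *symmetric* if it ignores the order of its records.

**Definition 1.** The *observed sensitivity* at $Z\in\mathcal D^{n+1}$ is
$$G(Z)=\|f(Z_{1\ldots n})-f(Z_{1\ldots n-1,n+1})\|.$$

For random responses, write $A\approx_{\epsilon,\delta}A'$ if $\Pr(A\in R)\le e^\epsilon\Pr(A'\in R)+\delta$ for all measurable $R$, and likewise with $A,A'$ exchanged.

**Definition 2.** Draw $x_1,\ldots,x_{N+1}$ i.i.d. from $P$. Let $X=(x_1,\ldots,x_N)$, and let $X'$ be $X$ with $x_i$ replaced by $x_{N+1}$. Mechanism $\mathcal A$ is *$(\epsilon,\delta,\gamma)$-RDP at position $i$* if
$$\Pr\big(\mathcal A(X)\approx_{\epsilon,\delta}\mathcal A(X')\big)\ge1-\gamma .$$
For *seeded* RDP, a designated part of the mechanism's randomness, the seed, is shared by the two runs and included in the outer probability.

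**Definition 3** (Rubinstein & Aldà, 2017). A family $M_\Delta$ is *sensitivity-induced $(\epsilon,\delta)$-differentially private* if, for neighbouring $D,D'$, the bound $\|f(D)-f(D')\|\le\Delta$ implies $M_\Delta(f(D))\approx_{\epsilon,\delta}M_\Delta(f(D'))$.

Examples are the Laplace, Gaussian, exponential and Bernstein mechanisms. We let $M_\infty$ abstain, by responding $\bot$.

**Remark 4.** Rubinstein & Aldà run $M_\Delta$ with an order statistic of $m$ independent observations of $G$ under $P^{n+1}$. Their theorem requires $m\ge\log(1/\rho)/(2(\gamma-\rho)^2)$ for some $\rho<\gamma$. Its proof places these observations in the outer probability, so the conclusion is seeded $(\epsilon,\delta,\gamma)$-RDP at position $n$. The classical rank argument of Wilks (1941) already shows that the maximum of $\lceil1/\gamma\rceil-1$ observations suffices. We therefore regard about $n/\gamma$ records as the bound to beat.

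## 3. Problem Statement

A curator holds a *pool* $X$ of $N=n+r$ records drawn from an unknown $P$. The first $n$ form the database $D$, and the other $r$ are *spare*. The curator can evaluate $f$ and wishes to release $M_{\hat\Delta}(f(D))$ under RDP, keeping $\hat\Delta$, $r$ and the number of evaluations small.

If $P$ can be simulated, the spare records may be synthetic, which recovers the setting of Remark 4. Otherwise they are set aside from the sensitive data and need protection too. The next result, proved in Appendix A, shows that a sampler which ignores $D$ cannot have small $r$.

**Proposition 5.** *Let $\mathcal D=[0,1]$, $\mathcal B=\mathbb R$, $n\ge2$ and $\gamma\le1/20$. Let $\hat\Delta$ be computed from $r$ draws from $P$ and finitely many evaluations of $f$. Suppose that $\Pr(\hat\Delta<1)\ge0.9$ when $f\equiv0$, and that $\Pr(G(Z)>\hat\Delta)\le\gamma$ for all $f$ and $P$, where $Z\sim P^{n+1}$ is independent of $\hat\Delta$. Then $r>(n-1)/(25\gamma)$.*

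## 4. The Sensitivity Resampler

Fix a public grid $0\le\Delta_1<\cdots<\Delta_J=\infty$ with $J\ge2$, and put $\phi(u)=\min\{1,2u/\gamma\}$. Algorithm 1 looks for the grid point at which the resampled tail probability of $G$ crosses $\gamma/4$. Its Gumbel noise implements the exponential mechanism.

> **Algorithm 1** SensitivityResampler
>
> **Input:** pool $X$, target $f$, confidence $\gamma$, grid, sample size $m$, weight $\lambda$
>
> 1. For $b=1,\ldots,m$, draw a uniform ordered tuple $\pi_b$ of $n+1$ distinct pool positions, and set $G_b=G(X_{\pi_b})$.
> 2. Set $\hat p_0=1$ and $\hat p_j=\phi\big(\#\{b:G_b>\Delta_j\}/m\big)$ for $1\le j\le J$.
> 3. Set scores $\hat s_j=\min\{\hat p_{j-1},\,1-\hat p_j\}$.
> 4. Draw independent standard Gumbel variables $g_1,\ldots,g_J$.
> 5. **Return** $\hat\Delta=\Delta_j$ for the $j$ maximising $\lambda\hat s_j+g_j$.

> **Algorithm 2** Resample-Then-Respond
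>
> 1. Obtain $\hat\Delta$ from Algorithm 1.
> 2. **Respond** $M_{\hat\Delta}(f(D))$.

The algorithm has two operating points, compared with earlier bounds in Table 1.

**Table 1.** Costs, omitting logarithmic factors in $1/\gamma$, $1/\delta_0$ and $J$.

| Sampler | Records beyond $D$ | Evaluations | RDP |
|---|---|---|---|
| Rubinstein & Aldà | $n\gamma^{-2}$ | $\gamma^{-2}$ | $(\epsilon,\delta,\gamma)$, seeded |
| With Wilks' argument | $n\gamma^{-1}$ | $\gamma^{-1}$ | $(\epsilon,\delta,\gamma)$, seeded |
| Theorem 6(a), Proposition 9 | $\gamma^{-2}$ | $\gamma^{-2}$ expected, $\gamma^{-3}$ at worst | $(\epsilon,\delta,\gamma)$, seeded |
| Theorem 6(b) | $\gamma^{-1}\epsilon_0^{-2}$ | $\gamma^{-1}\epsilon_0^{-2}$ | $(\epsilon+\epsilon_0,\delta+\delta_0,\gamma)$ |

### 4.1 Practicalities

**Grid.** The original sampler needs no grid. Ours enters the costs only through $\log J$, so it can contain every non-negative floating-point number. A poor grid harms utility but not privacy.

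**Measurement.** The target is run only on pool records, always $n$ at a time. Since these include $D$, the measurements cannot be made before the data arrive.

**Constants.** Our constants are large and untuned. The improvement is in the rates, and the stated bounds save records only for very large $n$.

## 5. Analysis

**Theorem 6.** *Let $f:\mathcal D^n\to\mathcal B$ be arbitrary, let $M_\Delta$ be sensitivity-induced $(\epsilon,\delta)$-differentially private, and let $\gamma\in(0,1)$. With $\beta,\eta$ as specified below, take*
$$L=\log\frac{4e}\gamma,\qquad\lambda=4\log\frac J\beta,\qquad m\ge\frac{6}{\gamma\eta^2}\log\frac{2J}\beta .$$
*The following hold for every $P$, at position $n$ and at every spare position. For symmetric $f$ they hold at all positions.*

*(a) If $\beta=\gamma/12$, $\eta=\gamma/(32\lambda)$ and $r\ge10L/\eta^2$, then Algorithm 2 has seeded $(\epsilon,\delta,\gamma)$-RDP, the seed being the randomness of Algorithm 1.*

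*(b) Let $\epsilon_0,\delta_0\in(0,1]$. If $\beta=\delta_0/3$, $\eta=\epsilon_0/(8\lambda)$ and $r\ge40L/(\gamma\eta^2)$, then Algorithm 2 has $(\epsilon+\epsilon_0,\delta+\delta_0,\gamma)$-RDP, with no seed.*

Part (a) includes the pure case $\delta=0$. For the proof, define the *resampled tail* of any tuple $Z$ of at least $n+1$ records by
$$u_Z(\Delta)=\Pr\nolimits_\pi\big(G(Z_\pi)>\Delta\big),$$
where $\pi$ is a uniform ordered tuple of $n+1$ distinct positions. This function does not depend on the order of $Z$. Write $Z_{-l}$ for $Z$ without its $l$th record, and $\wedge$ for minimum.

**Lemma 7.** *For any $r\ge1$, $Y\in\mathcal D^{N+1}$ and $c\in(0,1]$, the quantities $d_l=c^{-1}\max_\Delta|u_{Y_{-l}}(\Delta)\wedge c-u_Y(\Delta)\wedge c|$ satisfy*
$$\frac1{N+1}\sum_{l=1}^{N+1}d_l^2\le\frac{10\log(2e/c)}{r}.$$

For a single fixed $\Delta$, the bagging bound of Soloff et al. (2023) gives order $1/(c^2r)$ here. We need $c=\gamma/2$, so removing the factor $c^{-2}$ is essential.

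*Proof.* Draw $\pi$ from the positions of $Y$. The set $I$ of omitted positions is a uniform $r$-subset. Put $\alpha=r/(N+1)$.

List the tuples by decreasing $G(Y_\pi)$, assign them consecutive equal subintervals of $[0,1)$, and draw $V$ uniformly from the subinterval of $\pi$. Then $V$ is uniform, and $G(Y_\pi)>\Delta$ exactly when $V<u_Y(\Delta)$. Hence
$$u_{Y_{-l}}(\Delta)=F_l(u_Y(\Delta)),\qquad\text{where }F_l(v)=\Pr(V<v\mid l\in I).$$
Let $v_l=u_Y(\Delta)\wedge c$ for a $\Delta$ attaining $d_l$. Then $|F_l(v_l)-v_l|\ge c\,d_l$. This is immediate when $u_Y(\Delta)\le c$, and follows from monotonicity of $F_l$ otherwise. Let $a_l=\pm d_l\in[-1,1]$ have the sign of $F_l(v_l)-v_l$.

We next pass to independent omissions. Draw an independent $B\sim\mathrm{Bin}(N+1,\alpha)$, and resize $I$ to a set $I^*$ of size $B$ by uniformly random insertions or deletions. The variables $\zeta_l=\mathbf 1[l\in I^*]-\alpha$ are independent and centred. As $B-r$ is a centred integer,
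$$b:=\mathbb E(B-r)_+=\mathbb E(r-B)_+\le\tfrac12\operatorname{Var}B.$$
Given $(I,V)$, position $l$ lies in $I^*$ with probability $1-b/r$ if $l\in I$, and $b/(N+1-r)$ otherwise. Therefore
$$\mathbb E[\zeta_l\mid I,V]=\kappa\,(\mathbf 1[l\in I]-\alpha),\qquad\kappa=1-b/\operatorname{Var}B\ge\tfrac12 .$$

Order the positions by decreasing $v_l$. Let $S=\max_k|\sum_{l\le k}a_l\zeta_l|$ and $w=\alpha\sum_ld_l^2$. The sum $\sum_la_l\zeta_l\mathbf 1[V<v_l]$ is one of these partial sums, and vanishes unless $V<c$. Thus
$$\frac{cw}2\le\kappa\alpha\sum_la_l(F_l(v_l)-v_l)=\mathbb E\sum_la_l\zeta_l\mathbf 1[V<v_l]\le\mathbb E\big[S\,\mathbf 1[V<c]\big].$$

Since $e^x-1-x\le0.6x^2$ for $|x|\le1/2$, we have $\mathbb Ee^{\pm a_l\zeta_l/2}\le e^{0.15\alpha a_l^2}$. Doob's maximal inequality gives $\Pr(S\ge x)\le2e^{0.15w-x/2}$. So
$$\frac{cw}2\le\int_0^\infty\min\{c,\,2e^{0.15w-x/2}\}\,dx=c\big(0.3w+2\log(2e/c)\big).$$
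This rearranges to $w\le10\log(2e/c)$, as required. ∎

*Proof of Theorem 6.* Take $X,X'$ as in Definition 2, with databases $D,D'$. Let $Y=(x_1,\ldots,x_{N+1})$ and $c=\gamma/2$. For $Z\in\{X,X',Y\}$ put $p^Z_0=1$ and $p^Z_j=\phi(u_Z(\Delta_j))$, and form scores $s^Z$ as in step 3. Scores are 1-Lipschitz in $p$ under the supremum norm.

**Stability.** Let $d=\|p^X-p^Y\|_\infty$ and $d'=\|p^{X'}-p^Y\|_\infty$. Up to order, $X=Y_{-(N+1)}$ and $X'=Y_{-i}$. By exchangeability the $d_l$ of Lemma 7 are identically distributed, so
$$\mathbb Ed^2\le10L/r,\qquad\mathbb Ed'^2\le10L/r.\tag{1}$$

**Sampling error.** Call a run on $X$ *accurate* if $\|\hat p-p^X\|_\infty\le\eta$. When $u_X(\Delta_j)\le c$, Bernstein's inequality gives
$$\Pr(|\hat p_j-p^X_j|>\eta)\le2e^{-mc\eta^2/3}\le\beta/J.$$
When $u_X(\Delta_j)>c$ only a downward error is possible, and it is no more likely than at $u_X(\Delta_j)=c$. So on every pool a run is accurate with probability at least $1-\beta$. Accurate runs on $X$ and $X'$ have scores within $d+\eta$ and $d'+\eta$ of $s^Y$, respectively.

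**Coverage.** Let $G^*=\|f(D)-f(D')\|$, and call $j$ *short* if $\Delta_j<G^*$. Let $E$ be the event that $p^Y_j=1$, and hence $s^Y_j=0$, for every short $j$. We claim that
$$\Pr(E)\ge1-\gamma/2.\tag{2}$$
For a spare position $G^*=0$, and no index is short. For the other positions covered by the theorem, $G^*=G(Y_\pi)$ for a fixed $\pi$. The threshold $\Delta^*=\min\{\Delta\ge0:u_Y(\Delta)<c\}$ is symmetric in $Y$. Exchangeability therefore gives $\Pr(G^*>\Delta^*)=\mathbb E\,u_Y(\Delta^*)\le c$. Since $G^*\le\Delta^*$ implies $E$, the claim follows.

**Selection.** For fixed scores $s$, the maximiser of $\lambda s_j+g_j$ has law $\mu_s(j)\propto e^{\lambda s_j}$. Each score vector above comes from a $p$ with $p_0=1$ and $p_J=0$, so the first $j$ with $p_j\le1/2$ has $s_j\ge1/2$. Hence
$$\mu_s\{j:s_j\le1/4\}\le Je^{-\lambda/4}=\beta.\tag{3}$$
Let $\operatorname{gap}(s)$ be the lead of the largest $\lambda s_j+g_j$ over the second largest. Lowering $\lambda s_j$ by $x\ge0$ leaves $j$ the maximiser with probability at least $e^{-x}\mu_s(j)$. Summing over $j$ yields
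$$\Pr(\operatorname{gap}(s)\le x)\le1-e^{-x}\le x.\tag{4}$$

**Part (a).** Let $j^*$ maximise $\lambda s^Y_j+g_j$. Both runs select $j^*$ if both are accurate and $\operatorname{gap}(s^Y)>2\lambda(\eta+d+d')$. The Gumbel variables are independent of $Y$, and (1) gives $\mathbb Ed,\mathbb Ed'\le\eta$. By (4), the gap condition fails with probability at most $6\lambda\eta\le\gamma/4$.

By (2) and (3), $j^*$ is short with probability at most $\gamma/2+\beta$. So, except with probability $2\beta+\gamma/4+\gamma/2+\beta=\gamma$, the two runs return the same $\hat\Delta\ge G^*$. Definition 3 then applies.

**Part (b).** By (1), (2) and Markov's inequality, with probability at least $1-\gamma$ the event $E$ holds and $d,d'\le\eta$. Fix such a $Y$, and let $\hat s,\hat s'$ be the scores of any two accurate runs on $X,X'$.

Both lie within $2\eta\le1/4$ of $s^Y$. Therefore $\mu_{\hat s}\le e^{8\lambda\eta}\mu_{\hat s'}=e^{\epsilon_0}\mu_{\hat s'}$, and by (3) the short indices have $\mu_{\hat s}$-mass at most $\beta$. Applying Definition 3 to the other indices gives, for every $R$,
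$$\sum_j\mu_{\hat s}(j)\Pr\big(M_{\Delta_j}(f(D))\in R\big)\le\beta+\delta+e^{\epsilon+\epsilon_0}\sum_j\mu_{\hat s'}(j)\Pr\big(M_{\Delta_j}(f(D'))\in R\big).$$
Average over the tuples drawn by the two runs. Inaccurate runs add at most $2\beta$, and $3\beta=\delta_0$. The reverse inequality is proved in the same way. ∎

The proof uses only exchangeability of $x_1,\ldots,x_{N+1}$, so independence can be dropped. Substituting the parameters gives the rates.

**Corollary 8.** *Part (a) holds with*
$$r=O\Big(\frac{\log^2(J/\gamma)\log(e/\gamma)}{\gamma^2}\Big),\qquad m=O\Big(\frac{\log^3(J/\gamma)}{\gamma^3}\Big),$$
*and part (b) holds with*
$$r=O\Big(\frac{\log^2(J/\delta_0)\log(e/\gamma)}{\gamma\epsilon_0^2}\Big),\qquad m=O\Big(\frac{\log^3(J/\delta_0)}{\gamma\epsilon_0^2}\Big).$$

**Reducing Effort.** In part (a) the maximiser is usually clear long before all $m$ measurements are made. Appendix B uses this to prove the following.

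**Proposition 9.** *An early-stopping version of Algorithm 1 satisfies Theorem 6(a) and makes $\tilde O(\gamma^{-2})$ evaluations in expectation, on every pool. Its output agrees with that of a full run except with probability $\gamma/6$.*

**Utility.** The response is the usual mechanism applied to $f(D)$, so its accuracy is governed by $\hat\Delta$.

**Proposition 10.** *Under either part of Theorem 6, for every $j$ and for $Z\sim P^{n+1}$,*
$$\Pr(\hat\Delta>\Delta_j)\le\frac8\gamma\Pr(G(Z)>\Delta_j)+\beta .$$
*If $\Delta_j$ is at least the global sensitivity of $f$, then $\Pr(\hat\Delta>\Delta_j)\le\beta$ on every pool.*

*Proof.* If $\hat p_j\le1/4$, every index above $j$ has score at most $1/4$, and (3) applies. The first claim follows from Markov's inequality and $\mathbb E\hat p_j\le(2/\gamma)\Pr(G(Z)>\Delta_j)$. For the second, $\hat p_j=0$. ∎

Thus, with probability at least $0.9-\beta$, the estimate is at most the $(1-\gamma/80)$-quantile of $G$, rounded up to the grid.

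## 6. Lower Bounds

Let $\mathcal D=[0,1]$ and $\mathcal B=\mathbb R$. Consider any mechanism that reads the pool and evaluates $f$ at no more than $q\ge1$ adaptively chosen points of $\mathcal D^n$.

- It is *consistent* if, whenever $f$ takes a single value $v$ on all $n$-tuples of distinct pool positions, it responds within $1$ of $v$ with probability at least $0.9$.
- It has *Laplace type* if it either abstains or adds fresh Laplace noise to $f(D)$, at a scale (possibly zero) chosen in any manner.

Define $\tau=\min\{t,\gamma^{-1/2}\}$, where
$$t=\frac1\epsilon\log\Big(1+\frac\epsilon{4\delta}\Big)\ \text{ for Laplace type},\qquad t=\frac1{4(\epsilon+\delta)}\ \text{ for general mechanisms}.$$
The first expression is infinite when $\delta=0$.

**Theorem 11.** *There is an absolute constant $C$ with the following property. Fix $\epsilon>0$, $\delta\ge0$, $\gamma\in(0,1)$, $q$ and $r$ such that*
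$$\tau\ge C\log(2q),\qquad r<\frac{\tau^2}{C\gamma\log(2q)}.$$
*For all sufficiently large $n$, no consistent mechanism of the corresponding class has $(\epsilon,\delta,\gamma)$-RDP, seeded or not, at every position for all $P$ and all symmetric $f$.*

The proof is in Appendix C. To compare with Theorem 6, take the Laplace mechanism, a fixed grid containing $0$, and a total budget with $\epsilon\le1$ and $\delta\le\epsilon^2/4$. Use part (b) when $t\le\gamma^{-1/2}$, and part (a) otherwise. Algorithm 2 is then consistent, $q$ is polynomial in $1/\gamma$, and $r$ is within a factor $O(\log^4(e/\gamma))$ of the lower bound.

The lower bound is itself attained, by a variant that only decides whether to release or abstain (Appendix D).

**Proposition 12.** *Let $\epsilon\le1$, $0\le\delta\le\epsilon^2/4$ and $\gamma\le1/2$, and take $\tau$ for Laplace type. Suppose $\gamma^{-C}\le q\le e^\tau$, for a large enough absolute constant $C$. For every $n$, some consistent mechanism of Laplace type has seeded $(\epsilon,\delta,\gamma)$-RDP at every position, for all $P$ and all symmetric $f$, using at most $q$ evaluations and*
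$$r=O\Big(\frac{\tau^2}{\gamma\log q}\Big).$$

## 7. Conclusion

Sensitivity sampling does not require knowledge of the data distribution. By resampling the sensitive database, a curator obtains random differential privacy for any black-box target, with data overhead and evaluation count independent of the database size. The overhead is optimal up to logarithms. Reducing the constants to practical levels remains open, as do the exact logarithmic factors for large grids.

## A. Proof of Proposition 5

We hide a rare record, in the spirit of the hardness result of Kim & Barber (2021) for testing stability. Draw $y$ uniformly from $[0,1]$ and put $\alpha=10\gamma/(n-1)\le1/2$. Let $P$ have an atom of mass $\alpha$ at $y$ and be uniform otherwise. Let $f$ be zero on databases not containing $y$. On the others, let it be the parity of the number of records below $1/2$.

We have $G(Z)=1$ if $y$ occurs among the first $n-1$ records and the last two lie on opposite sides of $1/2$. For every $y$, this has probability at least
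$$(1-e^{-10\gamma})\frac{1-\alpha^2}{2}\ge7.5\gamma\cdot\frac38>2\gamma.$$

Suppose $r\le(n-1)/(25\gamma)$, so that $r\alpha\le0.4$. A run on uniform records with the zero target almost surely never queries a database containing $y$. It can therefore be coupled to agree with the true run except with probability $0.4$. Thus $\Pr(\hat\Delta<1)\ge1/2$ for some $y$. For that $y$, independence gives $\Pr(G(Z)>\hat\Delta)>\gamma$, a contradiction. ∎

## B. Proof of Proposition 9

Let $K=\lfloor\log_2(1/\eta)\rfloor$, and for $0\le k\le K$ set
$$\eta_k=2^{K-k}\eta,\qquad m_k=\Big\lceil\frac6{\gamma\eta_k^2}\log\frac{2J(K+1)}\beta\Big\rceil .$$
Draw the Gumbel variables once. In round $k$, compute $\hat s$ from $m_k$ fresh tuples, and return the maximiser if $\operatorname{gap}(\hat s)>2\lambda\eta_k$ or $k=K$. The seed contains the tuples of all rounds.

Now call a run accurate if $\|\hat s-s^X\|_\infty\le\eta_k$ in every round $k$. This has probability at least $1-\beta$. An accurate run that stops early returns the maximiser for $s^X$. So in all cases an accurate run returns the maximiser for some vector within $\eta$ of $s^X$, which is all that the proof of Theorem 6(a) uses.

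By (4), the output agrees with the maximiser of round $K$, a full run, except with probability $\beta+2\lambda\eta\le\gamma/6$.

An accurate run continues past round $k$ only if $\operatorname{gap}(s^X)\le4\lambda\eta_k$. By (4) and $m_k=O(4^{k-K}m_K)$, the expected number of measurements is at most
$$m_0+\sum_{k<K}m_{k+1}(\beta+4\lambda\eta_k)=O\big(m_K(\beta+\lambda\eta)\big)=O(\gamma m_K)=\tilde O(\gamma^{-2}).\qquad∎$$

## C. Proof of Theorem 11

We hide the location of the database on a circle, in such a way that $r$ substitutions rarely move it far. Consistency forces different responses at antipodal points, and a short chain of indistinguishable steps contradicts this. Group privacy and oracles that vanish off the data are also used by Steinke & Steinke (2026). The added difficulty is that RDP permits some steps to fail. We bypass these using steps of many lengths.

Suppose the mechanism exists. Let $T=2^K$ be the largest power of two not exceeding $\tau/16$. Set
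$$Q=T^2,\qquad\xi=\frac{e^{-3\epsilon T}}{24T},\qquad H=1+\frac1\xi,$$
and let $n>32Qqr/\xi$. For $z\in\mathbb Z_Q$, write $|z|$ for its circular distance to $0$. Define a label distribution $\nu$ by
$$\nu(1)=64\gamma T^2,\qquad\nu(2^k)=64\gamma T2^{-k}\quad(1\le k\le K),$$
with the remaining mass at $0$. Since $64\gamma T^2\le1/4$, we have $\nu(0)\ge1/2$. The second moment of $\nu$ is at most $192\gamma T^2$.

**The instance.** Let $P$ be uniform on $(N+1)^2$ independent uniform points of $[0,1]$. Give these points independent labels from $\nu$, and draw a uniform offset in $\mathbb Z_Q$. The *location* of $n$ distinct support points is the offset plus the sum of their labels. Let $f=H$ on such tuples when their location $z$ has $|z|>Q/4$, and let $f=0$ everywhere else. This $f$ is symmetric.

Average the RDP guarantee over the instance and a uniform position $i\le n$. Condition on the $N+1$ records being distinct, which has probability at least $1/2$. The failure probability is then at most $2\gamma$. The records are now i.i.d. uniform, their labels are i.i.d. from $\nu$, and the location $z$ of $D$ is uniform, all independently.

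Given a pool $X$, its label vector $\sigma$ and the location $z$, define a *local oracle*. It agrees with $f$ on tuples of distinct pool records, and is zero elsewhere. A run against it is independent of the support points outside the pool, so almost surely never queries one. We may therefore replace $f$ by the local oracle. Let $A(X,\sigma,z)$ be the resulting probability of a response in $[-1,1]$, given the seed.

From now on take $\sigma_i=0$, with the other labels i.i.d. from $\nu$. Let $\sigma^h$ be $\sigma$ with its $i$th label set to $h$, and put
$$a(z)=A(X,\sigma,z),\qquad a'_h(z)=A(X',\sigma^h,z).$$
Draw an independent uniform $z_0\in\mathbb Z_Q$, and let $z_1=z_0+Q/2$.

**Few steps fail.** Say that $(z,h)$ *fails* if one of $a(z)$ and $a'_h(z+h)$ exceeds $e^\epsilon$ times the other plus $\delta$. Let $W_h$ count the failing $z$. RDP gives
$$\sum_h\nu(0)\nu(h)\,\mathbb EW_h/Q\le2\gamma.$$
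Let $W^*$ count the failing pairs $(z,2^k)$ with $1\le k\le K$ and $z\equiv z_0\pmod{2^k}$. Then $\mathbb EW^*=\sum_{k\ge1}2^{-k}\mathbb EW_{2^k}$, and so $\mathbb E[W_0+W_1+W^*/T]\le1/16$. With probability at least $15/16$, therefore,
$$W_0=W_1=0\quad\text{and}\quad W^*<T.\tag{5}$$

**The changed label acts only through the location.** The oracles defining $a'_h(z)$ and $a'_0(z)$ differ only on tuples of distinct pool records that omit position $i$. Each such tuple omits $r$ positions.

If $\sigma_i$ were drawn from $\nu$, then $i$ would be independent of the run, and such a query would occur with probability at most $qr/n$. Conditioning on $\sigma_i=0$ at most doubles this. Thus $\mathbb E\max_h|a'_h(z)-a'_0(z)|\le2qr/n$ for each $z$. By the choice of $n$, with probability at least $15/16$,
$$|a'_h(z)-a'_0(z)|\le\xi\quad\text{for all }z,h.\tag{6}$$

**The endpoints differ.** For $v\in\{0,H\}$, run the mechanism against the oracle equal to $v$ on tuples of distinct pool records and zero elsewhere. By consistency it responds within $1$ of $v$ with probability at least $0.9$. This run is independent of the labels.

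Under i.i.d. labels, the location of each queried pool tuple differs from that of $D$ by a sum of at most $r$ independent centred label differences. Each is bounded by $T$ and has variance at most $384\gamma T^2$. Apply Bernstein's inequality and a union bound, and then condition on $\sigma_i=0$. The probability that some displacement reaches $Q/8$ is at most
$$4q\exp\Big(-\frac{T^2}{64(768\gamma r+T/12)}\Big)\le0.01.$$
The last inequality holds for large $C$, by $T>\tau/32$ and the two hypotheses of the theorem.

Condition on $|z_0|\le Q/8$, which has probability at least $1/4$. Unless a displacement reaches $Q/8$, the local oracles at $z_0$ and $z_1$ answer exactly as the oracles with $v=0$ and $v=H$. So the non-negative variable $1-a(z_0)+a(z_1)$ has conditional mean at most $0.22$. By Markov's inequality, with overall probability greater than $1/8$,
$$|z_0|\le Q/8\quad\text{and}\quad a(z_0)-a(z_1)\ge1/2.\tag{7}$$

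**A short chain.** Fix an outcome satisfying (5), (6) and (7). Join $z_0$ to $z_1$ by $T/2$ steps of length $T$. Whenever a step $(z,h)$ fails, split it into two of half the length, and repeat. Unit steps never fail, and each split uses a different pair counted by $W^*$. We obtain a path of at most $3T/2$ steps, none of which fails.

Along each step, (5) and (6) give
$$a(z)\le e^\epsilon a'_h(z+h)+\delta,\qquad a'_h(z+h)\le a'_0(z+h)+\xi,\qquad a'_0(z+h)\le e^\epsilon a(z+h)+\delta .$$

For probabilities $y,y'$, the bound $y\le e^\epsilon y'+\delta$ implies $y-y'\le\epsilon+\delta$. For general mechanisms, $3T\le t$ then yields
$$a(z_0)-a(z_1)\le3T(\epsilon+\delta+\xi)\le3/8,$$
contradicting (7).

For Laplace type, $f(D)=H$ at location $z_1$. Laplace noise of any scale moves $H$ into $[-1,1]$ with probability at most $1/(H-1)=\xi$, so $a(z_1)\le\xi$. Iterating along the path and using $3T\le t$,
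$$a(z_0)\le e^{3\epsilon T}(1+3T)\xi+\delta\,\frac{e^{3\epsilon T}-1}{e^\epsilon-1}\le\frac16+\frac14,$$
which again contradicts (7). ∎

## D. Proof of Proposition 12

Use the grid $\{0,\infty\}$, with $M_0$ the identity. On this grid the family is sensitivity-induced $(0,0)$-differentially private, and only the coordinate $p_1$ varies. Put $\theta=q^{-1/4}\le\gamma/2$ and $\Lambda=\log(1/\theta)\in[1,\tau]$. Replace $\phi$ by
$$\phi(u)=\min\{1,\ \Lambda^{-1}\log(1+u/\theta^2)\}.$$
We still have $\phi(0)=0$ and $\phi(u)=1$ for $u\ge\gamma/2$, so (2) and (3) are unchanged. We redo the other two estimates.

**Sampling error.** Take $m=\lceil10\theta^{-2}\eta^{-2}\log(2/\beta)\rceil$. By Bernstein's inequality, the empirical tail is within $\eta(u+\theta^2)/2$ of its mean $u$ with probability at least $1-\beta$. The run is then accurate.

**Stability.** Apply Lemma 7 with $c=\min\{1,2(u_Y(0)+\theta^2)\}$, which is symmetric in $Y$. This gives $\mathbb Ed_l^2\le30\Lambda/r$. If $d_l\le1/4$, truncation at $c$ changes neither $u_Y(0)$ nor $u_{Y_{-l}}(0)$, and so
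$$|\phi(u_{Y_{-l}}(0))-\phi(u_Y(0))|\le4d_l/\Lambda .$$
Take $r=\lceil C'\tau^2/(\gamma\Lambda)\rceil$ for a large constant $C'$. Outside an event of probability $960\gamma/C'$, each of $d,d'$ is bounded by a variable with second moment at most $480\gamma/(C'\tau^2)$.

**The case $\tau=t$.** Here $\delta>0$. Take $\beta,\lambda,\eta$ from Theorem 6(b), with $\epsilon_0=\epsilon$ and $\delta_0=\delta$. The assumption $\delta\le\epsilon^2/4$ gives $1/\eta=O(t)$. For large $C'$, the event $E$ and the bounds $d,d'\le\eta$ hold together with probability at least $1-\gamma$. The rest of the proof of part (b) applies unchanged. Consistency follows from (3) and $\beta\le1/12$.

**The case $\tau=\gamma^{-1/2}$.** Take $\eta=\beta=\gamma/20$. Replace the Gumbel variables in the seed by one uniform $U\in(0,1)$, and return $\hat\Delta=0$ exactly when $\hat p_1<U$. Both runs make the decision that $p^Y_1$ would make, except with probability at most
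$$2\beta+2\eta+4\gamma\sqrt{480/C'}+960\gamma/C'\le\gamma/2 .$$
On $E$, that decision is to abstain whenever $G^*>0$. Together with (2), this gives seeded RDP. The mechanism is consistent because $\hat p_1=0$ forces a release.

In both cases $m=O(\sqrt q\,\gamma^{-3})$, so the $2m+1$ evaluations number at most $q$ when $C$ is large. ∎
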